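# VOTING ACCURACY IS ASYMPTOTICALLY PROBIT-CONCAVE: THE PER-QUESTION SCALING CURVES OF WEIGHTED SELF-CONSISTENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a single question, pass@K follows a one-parameter curve. We determine the corresponding large-budget law for the accuracy $J_K$ of a vote. Assume i.i.d. responses, verifier weights in $[0,1]$, finitely many answer categories, and one correct category. We prove that $J_K\approx\Phi(g(\sqrt K))$, where $\Phi$ is the normal distribution function, $g$ is concave, and $g(s)/s$ is nondecreasing. The error bound is independent of the number of wrong answers, their probabilities, and their weights. It is $O(n^{-1/6})$, where $n$ is the expected sum of squared weights of the correct responses. For unweighted plurality it is $O(n^{-1/2})$, which is optimal. Conversely, every such $g$ arises from weighted votes as $n\to\infty$. In this limit, accuracies at finitely many budgets give sharp identification ranges at every other budget, and doubling the budget lowers a benchmark average by less than 8.4 percentage points. The proof combines Ehrhard's inequality with a coupling that places every compound Poisson variable with jumps in $(0,1]$ within a universal constant of a convex function of a Gaussian.

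## 1 INTRODUCTION

A common way to spend test-time computation is to sample $K$ responses and vote, often with weights from a verifier (Wang et al., 2023). Oracle coverage under this scheme is easy to describe: a question with correct-answer probability $c$ has pass@K equal to $1-(1-c)^K$. The accuracy of the vote is harder. It depends on every wrong answer and on how the verifier scores it, and wrong answers can far outnumber the samples.

Anonymous (2027) show that oracle curves can rank systems in the opposite order from plurality accuracy. They also find the sharp range of plurality accuracy once the largest wrong-answer probability is known. That range concerns one budget at a time. It does not cover verifier-weighted voting, which outperforms plurality in their experiments.

Which curves can selected accuracy follow? We show that, on a question with one correct category and i.i.d. responses with bounded weights,

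$$J_K\approx\Phi\Big(\inf_j\,\big(\alpha_j\sqrt K-\beta_j\big)\Big),\qquad \alpha_j\in\mathbb R,\quad \beta_j\ge0. \tag{1}$$

The error vanishes as the correct answer accumulates votes, uniformly over everything else (Theorem 1). Every curve of this form with values in $(0,1)$ is a limit of weighted votes (Theorem 2). Equation 1 therefore describes the limiting curves completely.

The description gives identification bounds that need no information about wrong answers or the verifier. In the limit, a question with accuracy 60% at one budget and 72% at twice that budget has accuracy between 79.5% and 85.3% at four times the budget. Neither endpoint can be improved (Proposition 3). A one-sided bound also survives averaging over a benchmark (Proposition 4).

## 2 Framework

**Questions, weights, and ties.** A question is a law for a pair $(A,W)$. The mapped answer $A$ is the correct category $0$, a wrong category $1,\dots,m$, or an abstention. The weight $W\in[0,1]$ may depend on $A$ in any way. We take $m\ge1$ and allow categories of zero mass. After $K$ independent responses, category $a$ has total

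$$S_a(K)=\sum_{i\le K}W_i\,\mathbb 1[A_i=a].$$

The selector returns the category with the largest total. Ties, including the case where all totals vanish, may be resolved by any rule. Let $J_K$ be the probability of returning $0$. Plurality is the case $W\equiv1$.

**Effective number of correct votes.** Put

$$\mu_a=\mathbb E\big[W\mathbb 1[A=a]\big],\qquad v=\mathbb E\big[W^2\mathbb 1[A=0]\big],\qquad n_K=Kv.$$

We assume $v>0$. For plurality, $n_K=Kc$ is the expected number of correct responses. Throughout, $\gamma$ is standard Gaussian measure, and $C$ is an absolute constant whose value may change.

**Admissible profiles.** Let $\mathcal G$ be the set of functions $g:(0,\infty)\to\mathbb R$ that satisfy two laws:

1. $g$ is concave;
2. $g(s)/s$ is nondecreasing.

Equivalently, $g$ is a finite-valued infimum of lines $\alpha s-\beta$ with $\beta\ge0$. Such an infimum satisfies both laws. Conversely, the second law gives $g'_+(s)\ge g(s)/s$, so every right tangent has a nonpositive intercept.

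### 2.1 From vote totals to dilations of one convex set

**Theorem 1** (Uniform probit concavity)**.** *For every question there is a closed convex set $\mathcal C\subset\mathbb R^{m+1}$, independent of $K$, such that $g(s)=\Phi^{-1}(\gamma(s\,\mathcal C))$ belongs to $\mathcal G$ and*

$$\big|J_K-\Phi(g(\sqrt K))\big|\le\varepsilon_K\qquad\text{for all }K\ge1. \tag{2}$$

*One may take $\varepsilon_K=Cn_K^{-1/6}$ in general and $\varepsilon_K=Cn_K^{-1/2}$ for plurality. If the number of responses is instead Poisson with mean $K$, the error is at most $17\,n_K^{-1/2}$ for all weight laws.*

A Gaussian approximation of each wrong total is not accurate enough. The winner among many wrong answers is a large deviation, and its size depends on the whole weight law. We instead couple the total of wrong answer $a$, at a Poisson budget, to $K\rho_a(Z_a/\sqrt K)$. Here $Z_a$ is standard normal, and $\rho_a$ inverts the signed square root of twice the Cramér rate function.

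The coupling error is at most 40 almost surely, so taking a maximum over answers adds no error. Nonnegative weights make each $\rho_a$ convex. The set in Theorem 1 is

$$\mathcal C=\big\{z:\ \rho_a(z_a)\le\mu_0+\sqrt v\,z_0\ \text{ for }a=1,\dots,m\big\}. \tag{3}$$

Both laws then follow from Gaussian convexity. Appendices B and C give the proof.

## 3 RESULTS

### 3.1 Two laws describe every limiting curve

Call $F:(0,\infty)\to(0,1)$ a *scaling limit* if there are questions, indexed by $j$, and scales $T_j$ such that

$$T_jv_j\to\infty,\qquad J^{(j)}_{\lceil T_js^2\rceil}\to F(s)\quad\text{for every }s>0.$$

The number of categories may grow at any rate along the sequence.

**Theorem 2** (Classification of scaling limits)**.** *A function $F:(0,\infty)\to(0,1)$ is a scaling limit of weighted votes if and only if $\Phi^{-1}\circ F\in\mathcal G$. Two distinct weight values per question suffice to obtain every scaling limit.*

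Each line in Eq. 1 is realized by one family of wrong answers. Its slope is the normalized mean advantage of the correct answer over that family. Its offset $\beta_j$ is the advantage that the family's luckiest member gains by chance. Appendix D gives the construction.

The two laws also constrain finite budgets. For $K<L<M$, Theorem 1 gives

$$J_L\ge\min(J_K,J_M)-2\varepsilon_K,$$

and, whenever $J_K>\varepsilon_K$,

$$J_L\ge\Phi\Big(\sqrt{L/K}\;\Phi^{-1}(J_K-\varepsilon_K)\Big)-\varepsilon_K.$$

Up to the error term, accuracy on a question has a single peak. From a given accuracy, it rises no more slowly and falls no faster than the two-answer curve $\Phi(\alpha\sqrt K)$.

### 3.2 Measured budgets identify unmeasured ones

Suppose a scaling limit is known at $s_1<\dots<s_r$, and put $z_i=\Phi^{-1}(F(s_i))$. For $i<r$, let $\ell_i$ be the line through $(s_i,z_i)$ and $(s_{i+1},z_{i+1})$. Let $\ell_r$ be the line through $(s_r,z_r)$ and the origin. Set $\ell_0=\ell_{r+1}=+\infty$ and $s_{r+1}=\infty$.

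**Proposition 3** (Sharp identification across budgets)**.** *The data are compatible with a scaling limit of weighted votes if and only if the slopes of $\ell_1,\dots,\ell_r$ are nonincreasing. In that case, for $s_i<s<s_{i+1}$ with $1\le i\le r$, the possible values of $z=\Phi^{-1}(F(s))$ are exactly the real numbers satisfying*

$$\ell_i(s)\le z\le\min\{\ell_{i-1}(s),\ell_{i+1}(s)\}. \tag{4}$$

*For $s<s_1$, they are exactly the real numbers $z\le\ell_1(s)$.*

Beyond the last measurement, the lower endpoint follows the line through the origin and the upper endpoint extends the last chord. The example in Section 1 uses $s_1=1$, $s_2=\sqrt2$, and $s=2$. Two systems are ranked on a question at an unmeasured budget whenever their ranges are disjoint.

### 3.3 Benchmark accuracy can rise abruptly but falls slowly

A *limiting benchmark curve* $\bar F$ is a finite convex combination of scaling limits. For $\lambda>1$, put $\psi_\lambda(x)=\Phi(\sqrt\lambda\,\Phi^{-1}(x))$, and let $\check\psi_\lambda$ be its greatest convex minorant on $[0,1]$.

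**Proposition 4** (Sharp benchmark range)**.** *Among limiting benchmark curves with $\bar F(s)=x\in(0,1)$, the closure of the set of possible values of $\bar F(\sqrt\lambda\,s)$ is $[\check\psi_\lambda(x),1]$. The largest possible loss from doubling the budget is*

$$\Phi\big(-\sqrt{\ln2}\big)-\Phi\big(-\sqrt{2\ln2}\big)\approx0.083.$$

Multiplying the budget by any $\lambda>1$ can therefore raise accuracy from nearly zero to nearly one. A comparable fall is impossible, whatever the verifier.

### 3.4 The error order and the mapper assumption are needed

**Proposition 5** (Optimal error for plurality)**.** *There is $c_0>0$ with the following property. For every large integer $r$, some plurality question with first-occurrence ties has three budgets with $n_K\in[r/2,2r]$ at which no concave $g$ approximates all three accuracies, as in Eq. 2, within $c_0r^{-1/2}$.*

The example uses many rare wrong answers, whose largest count rises by one vote over a short range of budgets (Appendix E).

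Theorem 1 also needs the mapper to merge all correct spellings. Take a wrong category of mass $c$ and two correct categories of masses $c(1-B\eta)$ and $c(1+\eta)$. At budget $s^2/(c\eta^2)$, the central limit theorem gives plurality accuracy tending, as $\eta\to0$, to

$$\Pr\big[\max(Z_1-Bs,\ Z_2+s)>Z_3\big],$$

where the $Z_i$ are independent standard normals. For large $B$, this curve falls from $2/3$ to nearly $1/2$ and then rises to one. With several correct categories, Theorem 1 still applies to the winning probability of each, and accuracy is their sum.

## 4 Related Work

The closest work is Anonymous (2027), which uses majorization to bound plurality accuracy from partial knowledge of the answer distribution. We take the identification viewpoint from that paper and apply it across budgets and to weighted votes. Bay & Yearick (2026) study the infinite-budget limit, and Aeeneh et al. (2023) bound multiclass voting error. A recent preprint (arXiv:2612.46804) derives a one-sample increment identity for plurality, monotonicity conditions, and an example that rises before it falls. We use an identity of that kind in Appendix C.3.

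Chen et al. (2024) show that mixtures of easy and hard questions give nonmonotone curves. Liu (2026a;b) describes binary voting curves and their identification from two calls, and Singh & Singh (2026) treat identification of pass@K. We know of no earlier description of the possible curves with arbitrarily many answers and arbitrary bounded weights.

Concavity of $\Phi^{-1}(\gamma(s\mathcal C))$ is due to Ehrhard (1983). The second law for convex sets goes back to Landau & Shepp (1970) and Sudakov & Tsirel'son (1978). For a fixed number of nearly tied answers, these results and the central limit theorem already give both laws. The contributions here are uniformity over all questions and the converse. High-dimensional central limit theorems do not give this uniformity, because their errors grow with the dimension (Chernozhukov et al., 2017).

Our coupling extends, with a larger constant, the signed-root inequalities for binomial and Poisson laws (Zubkov & Serov, 2013; Short, 2013). Its proof uses the classical combination of exponential tilting and normal approximation (Bahadur & Ranga Rao, 1960; Talagrand, 1995).

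## 5 Discussion and Conclusions

Equation 2 is informative only when $n_K$ is large, and our constants are too loose for numerical guarantees at budgets such as $K=64$. We do not know the optimal exponent for general weights at a fixed budget. Propositions 3 and 4 concern population accuracies in the scaling limit, so finite-budget use must allow for $\varepsilon_K$ and for estimation error.

Theorem 2 uses unequal weights. For plurality alone, both laws hold and each is tight in the sense of Appendix D, but we do not claim that every member of $\mathcal G$ occurs.

Within these limits, the wrong answers and the verifier affect a question's accuracy curve only through one concave profile.

## A Appendix overview

Appendix B proves the coupling, Appendix C proves Theorem 1, Appendix D proves Theorem 2, and Appendix E proves the propositions. We write $\varphi$ for the normal density and $\bar\Phi=1-\Phi$. We rely on two published inequalities.

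**Ehrhard's inequality** (Ehrhard, 1983). For convex sets $U,V\subset\mathbb R^d$ and $0\le\lambda\le1$,

$$\Phi^{-1}\big(\gamma(\lambda U+(1-\lambda)V)\big)\ge\lambda\Phi^{-1}(\gamma(U))+(1-\lambda)\Phi^{-1}(\gamma(V)).$$

**Berry–Esseen for compound Poisson laws** (Michel, 1993). Let $S$ be compound Poisson with jump measure $\nu$ and variance $\sigma^2=\int w^2d\nu$. Its Kolmogorov distance from the normal law with the same mean and variance is at most $\sigma^{-3}\int|w|^3d\nu$. For jumps in $(0,1]$ this is at most $1/\sigma$. Integration by parts then gives, for $f$ of total variation $\mathrm{TV}(f)$,

$$\big|\mathbb Ef(S-\mathbb ES)-\mathbb Ef(\sigma Z)\big|\le\mathrm{TV}(f)/\sigma. \tag{5}$$

## B A Convex Gaussian Coupling

Let $\nu$ be a finite nonzero measure on $(0,1]$ with total mass $|\nu|$. For $\theta\in\mathbb R$, define

$$\Lambda(\theta)=\int(e^{\theta w}-1)\,d\nu(w),\qquad x(\theta)=\Lambda'(\theta),\qquad \sigma^2(\theta)=\Lambda''(\theta),$$

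$$I(\theta)=\theta x(\theta)-\Lambda(\theta)=\int_0^\theta u\,\sigma^2(u)\,du,\qquad \zeta(\theta)=\operatorname{sgn}(\theta)\sqrt{2I(\theta)}.$$

Because the jumps lie in $(0,1]$,

$$0\le\Lambda'''\le\Lambda''. \tag{6}$$

As $\theta$ runs over $\mathbb R$, $\zeta$ increases from $-\sqrt{2|\nu|}$ to $\infty$ and $x$ increases from $0$ to $\infty$. Define $\rho_\nu(\zeta(\theta))=x(\theta)$, and put $\rho_\nu(z)=0$ for $z\le-\sqrt{2|\nu|}$. For $\nu=0$, put $\rho_\nu\equiv0$.

**Lemma 6** (Convex coupling)**.** *The function $\rho_\nu$ is continuous, nondecreasing, and convex. For $K>0$ it satisfies $\rho_{K\nu}(z)=K\rho_\nu(z/\sqrt K)$. A compound Poisson variable $S$ with jump measure $\nu$ can be written as a function of a standard normal $Z$ so that*

$$|S-\rho_\nu(Z)|\le40\quad\text{almost surely}.$$

*Proof.* The case $\nu=0$ is trivial. Replacing $\nu$ by $K\nu$ multiplies $x$ by $K$ and $\zeta$ by $\sqrt K$, which gives the scaling identity.

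**Convexity.** Write $\zeta(\theta)=\theta\kappa(\theta)$, where

$$\kappa(\theta)^2=2\int_0^1u\,\sigma^2(u\theta)\,du. \tag{7}$$

From $\zeta\zeta'=I'=\theta\sigma^2$ we get $\zeta'=\sigma^2/\kappa$. Hence $\rho_\nu'(\zeta(\theta))=\kappa(\theta)$, which is positive and, by Eq. 6, nondecreasing. The continuous extension by zero preserves convexity.

**Reduction to a tail bound.** We will show that, for every $\theta$,

$$\Pr[S<x(\theta)-40]\le\Phi(\zeta(\theta))\le\Pr[S\le x(\theta)+40]. \tag{8}$$

Let $Q$ be the quantile function of $S$. Equation 8 and continuity of $\rho_\nu$ give $|Q(\Phi(z))-\rho_\nu(z)|\le40$ for $z>-\sqrt{2|\nu|}$. For smaller $z$, monotonicity gives $0\le Q(\Phi(z))\le40$. Thus $S=Q(\Phi(Z))$ is the required coupling.

Fix $\theta$ and drop it from the notation. Put $t=|\theta|$. Let $Y=S-x$ if $\theta\ge0$, and $Y=x-S$ otherwise. For either sign, Eq. 8 is equivalent to

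$$\Pr[Y>40]\le\bar\Phi(|\zeta|)\le\Pr[Y\ge-40]. \tag{9}$$

Let $\Pr_\theta$ be the tilted law, under which $S$ is compound Poisson with jump measure $e^{\theta w}d\nu(w)$. Under this law $Y$ has mean zero and variance $\sigma^2$. Changing measure gives

$$\Pr[Y>h]=e^{-I}H(h),\qquad H(h)=\mathbb E_\theta\big[e^{-tY};\,Y>h\big].$$

Similarly, $\bar\Phi(|\zeta|)=e^{-I}M(|\zeta|)$, where $M(y)=\mathbb E[e^{-yZ};\,Z>0]$. The function $M$ decreases, while $yM(y)=\int_0^\infty e^{-u}\varphi(u/y)\,du$ increases. Equations 6 and 7 give $e^{-t/2}\,t\sigma\le|\zeta|\le e^{t/2}\,t\sigma$. Therefore

$$e^{-t/2}M(t\sigma)\le M(|\zeta|)\le e^{t/2}M(t\sigma). \tag{10}$$

**Case $\sigma\ge13$.** Let $\varphi_\sigma$ be the density of $\sigma Z$, and put

$$b(h)=\int_0^\infty e^{-ty}\varphi_\sigma(y+h)\,dy.$$

Then $b(0)=M(t\sigma)$ and $b(1/2)\le b(0)$. Also $b(-1/2)\ge b(0)-1/\sigma$, since a shift by $1/2$ changes the law of $\sigma Z$ by less than $1/\sigma$ in total variation. Each of the intervals $(1/2,13]$ and $(-13,-1/2]$ has $\varphi_\sigma$-mass at least $12.5\,\varphi(1)/\sigma\ge3/\sigma$.

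For the upper bound, let $f_1(y)=e^{-t(y-1/2)}\mathbb 1[y>13]$ and $p=e^{-12.5t}$. Then $\mathrm{TV}(f_1)\le2p$ and $\mathbb Ef_1(\sigma Z)\le b(1/2)-3p/\sigma$. Equation 5 gives

$$e^{t/2}H(13)=\mathbb E_\theta f_1(Y)\le b(0).$$

For the lower bound, let $f_2(y)=\min\{1,e^{-t(y+1/2)}\}\,\mathbb 1[y>-13]$. Then $\mathrm{TV}(f_2)\le2$ and $\mathbb Ef_2(\sigma Z)\ge3/\sigma+b(-1/2)\ge b(0)+2/\sigma$. Equation 5 gives

$$e^{-t/2}H(-13)\ge\mathbb E_\theta f_2(Y)\ge b(0).$$

With Eq. 10, these bounds yield $H(13)\le M(|\zeta|)\le H(-13)$, which implies Eq. 9.

**Case $\sigma<13$.** Jensen's inequality gives $M(y)\ge e^{-y}/2$. By Chebyshev's inequality and Eq. 10,

$$H(40)\le e^{-40t}\frac{\sigma^2}{1600}\le\tfrac12e^{-13.5t}\le e^{-t/2}M(t\sigma)\le M(|\zeta|).$$

This is the first inequality of Eq. 9.

For the second, choose $\theta'$ between $0$ and $\theta$ with $|x(\theta')-x|=20$. If no such point exists, take $\theta'=0$. In both cases $I-I(\theta')\ge20|\theta'|$, because $dI=\theta\,dx$.

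Equation 6 gives $\sigma^2(\theta')\le\sigma^2+20<200$. The event $E=\{|S-x(\theta')|\le20\}$ therefore has $\Pr_{\theta'}$-probability at least $1/2$. On $E$ we have $Y\ge-40$, and

$$\frac{d\Pr}{d\Pr_{\theta'}}=e^{-I(\theta')-\theta'(S-x(\theta'))}\ge e^{-I}.$$

Hence $\Pr[Y\ge-40]\ge e^{-I}/2\ge\bar\Phi(|\zeta|)$. □

## C Proof of Uniform Probit Concavity

Let $\nu_a(dw)=\Pr[A=a,\,W\in dw]$ on $(0,1]$, and put $\rho_a=\rho_{\nu_a}$. Define $\mathcal C$ by Eq. 3. By Lemma 6 it is closed and convex. Since $v>0$, it has nonempty interior and is not the whole space. Thus $g(s)=\Phi^{-1}(\gamma(s\mathcal C))$ is finite for all $s>0$.

### C.1 The two laws

Convexity gives $\lambda s\,\mathcal C+(1-\lambda)s'\mathcal C=(\lambda s+(1-\lambda)s')\,\mathcal C$. Ehrhard's inequality therefore makes $g$ concave.

Let $\delta$ be the distance from the origin to the boundary of $\mathcal C$, with a minus sign if $0\notin\mathcal C$. A supporting hyperplane at a nearest boundary point places $\mathcal C$ in a half-space $\{\langle z,e\rangle\le\delta\}$ with $|e|=1$. Hence $g(s)\le\delta s$.

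We claim that $g(s)/s\to\delta$ as $s\to\infty$. If $\delta>0$, then $\mathcal C$ contains the centered ball of radius $\delta$, so

$$1-\gamma(s\mathcal C)\le e^{-(1+o(1))\delta^2s^2/2}.$$

If $\delta\le0$, then for each $\eta>0$ the set contains a ball lying within distance $|\delta|+\eta$ of the origin, so

$$\gamma(s\mathcal C)\ge e^{-(1+o(1))(|\delta|+\eta)^2s^2/2}.$$

The claim follows from $\ln\bar\Phi(y)\sim-y^2/2$.

A concave function with this asymptotic slope has $g'_+\ge\delta$ everywhere. Thus $g'_+(s)\ge\delta\ge g(s)/s$, which is the second law.

### C.2 Poisson budgets

Fix $K$ and write $n=Kv$. Let $N$ be Poisson with mean $K$, independent of the responses. The totals $S_a(N)$ are independent compound Poisson variables with jump measures $K\nu_a$. Apply Lemma 6 independently to each wrong category. This gives

$$|V-\widetilde V|\le40,\qquad V=\max_{a\ge1}S_a(N),\qquad \widetilde V=\max_{a\ge1}K\rho_a(Z_a/\sqrt K).$$

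Under any tie rule,

$$\Pr[S_0(N)>\widetilde V+40]\le\mathbb EJ_N\le\Pr[S_0(N)\ge\widetilde V-40].$$

The total $S_0(N)$ is independent of $\widetilde V$, with mean $K\mu_0$ and variance $n$. Replacing it by $K\mu_0+\sqrt nZ_0$ changes either probability by at most $1/\sqrt n$. Removing the shift by 40 changes it by at most $40/\sqrt{2\pi n}$. Finally, the event $K\mu_0+\sqrt nZ_0\ge\widetilde V$ is exactly $(Z_0,\dots,Z_m)\in\sqrt K\,\mathcal C$. Therefore

$$\big|\mathbb EJ_N-\gamma(\sqrt K\,\mathcal C)\big|\le17/\sqrt n. \tag{11}$$

It remains to compare $J_K$ with $\mathbb EJ_N$. We may assume $n\ge1$. Since $K\ge n$, the event $N\notin[K/2,2K]$ has probability at most $4/n$ and can be discarded.

### C.3 Fixed budgets for plurality

Write $c=\Pr[A=0]$ and $q_a=\Pr[A=a]$. If $c>3/4$, Chebyshev's inequality shows that both $J_K$ and $\mathbb EJ_N$ are at least $1-C/K$. So assume $c\le3/4$.

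At budget $k$, generate the non-correct responses as an i.i.d. sequence, independent of the correct count $X\sim\mathrm{Bin}(k,c)$. Let $V(j)$ be the largest wrong count among its first $j$ terms. The correct category ties for the lead exactly when $X=V(k-X)$. Given the sequence, this equation has at most one solution. The binomial law satisfies

$$\max_r\Pr[X=r]\le\frac C{\sqrt{kc}},\qquad \max_r|r-kc|\Pr[X=r]\le1, \tag{12}$$

where the second bound follows from unimodality. The choice of tie rule thus affects $J_k$ by at most $C/\sqrt{kc}$.

Use the following rule: begin with a uniformly random leader, and change leader only when it is strictly overtaken. Given the counts, the leader is uniform on the set $\mathcal M$ of maximal categories, by symmetry among equal counts. The lead changes only when a tied non-leader receives the next vote. Hence

$$J_{k+1}-J_k=\mathbb E\Big[\frac{\mathbb 1[0\in\mathcal M]}{|\mathcal M|}\sum_{a\in\mathcal M\setminus\{0\}}(c-q_a)\Big]. \tag{13}$$

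Let $R$ be the largest Euclidean distance, over $j\le k$, between the vector of wrong counts after $j$ terms of the sequence and its mean. Doob's inequality gives $\mathbb ER\le2\sqrt k$. If $a$ is tied with the correct category, then

$$k|c-q_a|\le|X-kc|+|S_a(k)-kq_a|\le R+2|X-kc|.$$

Condition on the sequence and apply Eqs. 12 and 13. This gives

$$|J_{k+1}-J_k|\le\frac1k\Big(\frac{C\,\mathbb ER}{\sqrt{kc}}+2\Big)\le\frac C{k\sqrt c}.$$

Since $\mathbb E|N-K|\le\sqrt K$, we obtain $|J_K-\mathbb EJ_N|\le C/\sqrt{Kc}$.

### C.4 Fixed budgets for general weights

For a wrong category $a$, put $y_i^a=W_i(\mathbb 1[A_i=0]-\mathbb 1[A_i=a])$. Note that $\mu_0\le\sqrt v$, $v\le\sqrt v$, and $\mathbb E(y_i^a)^2\le v+\mu_a$.

First suppose that $\mu_a\ge2\sqrt v$ for some wrong $a$. Then $y_i^a$ has mean at most $-\mu_a/2$ and second moment at most $2\mu_a$. Chebyshev's inequality gives $J_k\le8/(k\mu_a)\le C/\sqrt n$ for all $k\ge K/2$, which suffices.

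Now suppose that $\mu_a<2\sqrt v$ for every wrong $a$. Define the normalized margin

$$d_k=\min_{a\ge1}\frac1k\sum_{i\le k}y_i^a.$$

Let $K/2\le k<\ell\le2K$ and $\Delta=\ell-k$. We bound $d_\ell-d_k$ on each side. Both bounds use $\mathbb E\|S(k)-k\mu\|_2^2\le k$, where $S(k)$ and $\mu$ are the vectors over all categories.

**Adding responses.** Let $a$ be the least index attaining $d_k$. Then

$$\ell(d_\ell-d_k)\le\sum_{i=k+1}^{\ell}(y_i^a-d_k).$$

Given the first $k$ responses, the summands are independent with variance at most $3\sqrt v$. Their common mean has absolute value at most $\sqrt2\,\|S(k)-k\mu\|_2/k$. Hence

$$\ell^2\,\mathbb E(d_\ell-d_k)_+^2\le3\Delta\sqrt v+2\Delta^2/k.$$

**Removing responses.** Let $a$ be the least index attaining $d_\ell$. Then

$$k(d_k-d_\ell)\le-\sum_{i=k+1}^{\ell}(y_i^a-d_\ell).$$

Condition on the unordered collection of the first $\ell$ responses, which determines $a$. The last $\Delta$ values $y_i^a$ form a sample without replacement from a population of mean $d_\ell$. That population has second moment at most $(S_0(\ell)+S_a(\ell))/\ell$, whose expectation is at most $3\sqrt v+\sqrt{2/\ell}\le5\sqrt v$. Hence

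$$k^2\,\mathbb E(d_k-d_\ell)_+^2\le5\Delta\sqrt v.$$

**Comparison.** Apply both bounds with $\{k,\ell\}=\{K,N\}$. Using $\mathbb E|N-K|\le\sqrt K$ and $\mathbb E(N-K)^2=K$, we get

$$\mathbb E\big[K^2(d_N-d_K)^2;\ K/2\le N\le2K\big]\le C\sqrt n.$$

For $h\ge1$, the two votes can differ in correctness only if $K|d_N-d_K|>h$ or $K|d_N|\le h$. The first event has probability at most $C\sqrt n/h^2$. The second implies $|S_0(N)-V|\le2h$, which has probability at most $Ch/\sqrt n$ by independence and Eq. 5. Taking $h=n^{1/3}$ gives $|J_K-\mathbb EJ_N|\le Cn^{-1/6}$.

Together with Eq. 11, this proves Theorem 1. □

## D Realizing Every Admissible Profile

**Necessity.** Let $F$ be a scaling limit, and let $g_j$ be the profiles from Theorem 1. Then $g_j\big(\sqrt{\lceil T_js^2\rceil}\big)\to\Phi^{-1}(F(s))$ for every $s$. The two laws are non-strict inequalities among two or three values, and rescaling the argument preserves them. They therefore pass to the limit.

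**Finitely many lines.** Let $g(s)=\min_{i\le r}(\alpha_is-\beta_i)$ with all $\beta_i\ge0$. Fix $\omega\in(0,1]$ and positive integers $m_1,\dots,m_r$. Build a question as follows.

- The correct category has mass $c$ and weight $1$.
- Family $i$ has $m_i$ wrong categories, each of weight $\omega$ and mass $\frac c\omega\big(1-\alpha_i/\sqrt{cT}\big)$.
- The remaining mass abstains.

Fix $c$ small enough that this is a probability law for all large $T$. Take $K=\lceil Ts^2\rceil$ and let $T\to\infty$, so that $Tv=Tc\to\infty$.

For $a$ in family $i$, the variable $(S_0(K)-S_a(K))/\sqrt{Kc}$ has mean tending to $\alpha_is$ and variance tending to $1+\omega$. The covariance of two distinct such variables tends to $1$. The dimension is fixed and the summands are bounded, so the central limit theorem gives

$$J_K\to\Pr\big[Z_0+\alpha_is>\sqrt\omega\,M_i\ \text{ for all }i\big]. \tag{14}$$

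Here $M_i$ is the maximum of $m_i$ standard normals, and all the normals are independent.

Now take $m_i=\lceil\exp(\beta_i^2/(2\omega))\rceil$ and let $\omega\to0$. The maximum of $m$ standard normals differs from $\sqrt{2\ln m}$ by a quantity tending to zero in probability as $m\to\infty$. Thus $\sqrt\omega M_i\to\beta_i$ in probability, which also holds when $\beta_i=0$ and $m_i=1$. The right side of Eq. 14 tends to $\Phi(g(s))$.

**General profiles.** Let $g\in\mathcal G$, and enumerate the positive rationals. On the first $j$ of them, $g$ agrees with a minimum of finitely many right tangents. The construction gives a question and a scale $T_j$ with $T_jv_j\ge j$ whose accuracy is within $1/j$ of $\Phi(g(s))$ at those points. Every sufficiently large scale works, so we may also make $T_js^2$ an integer there.

By Theorem 1, the concave functions $s\mapsto g_j(\sqrt{T_j}\,s)$ converge to $g$ on the rationals. Finite concave functions that converge on a dense subset of an open interval converge locally uniformly (Rockafellar, 1970, Theorem 10.8). Applying Theorem 1 again gives convergence of the accuracies at every $s>0$. This proves Theorem 2. □

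**Plurality alone.** With $\omega=1$ and one wrong category, Eq. 14 gives $\Phi(\alpha s/\sqrt2)$, so the second law holds with equality.

For concavity, take $\omega=1$, slopes $\alpha_i>0$, and arbitrary real $\beta_i$. Put $s=L+u$ and $m_i=\lceil\exp((\alpha_iL+\beta_i)^2/2)\rceil$. As $L\to\infty$, Eq. 14 tends to $\Phi(\min_i(\alpha_iu-\beta_i))$. Every increasing concave profile with finitely many linear pieces therefore occurs for plurality within a narrow window of budgets.

## E Identification Ranges and the Error Lower Bound

**Proof of Proposition 3.** If $g\in\mathcal G$ interpolates the data, concavity orders the slopes of $\ell_1,\dots,\ell_{r-1}$. The slope of $\ell_{r-1}$ is at least that of $\ell_r$ exactly when $z_{r-1}/s_{r-1}\le z_r/s_r$, which is the second law.

Conversely, suppose the slopes are nonincreasing. Then $\min_{1\le i\le r}\ell_i$ interpolates the data. Consecutive lines meet at a positive argument, so their intercepts are nondecreasing, and the last intercept is zero. The minimum therefore belongs to $\mathcal G$, and Theorem 2 realizes it.

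Now insert a point $(s,z)$ and apply this criterion to the enlarged data. For $s_i<s<s_{i+1}$ with $i<r$, the new slope comparisons are $z\le\ell_{i-1}(s)$, $z\ge\ell_i(s)$, and $z\le\ell_{i+1}(s)$. For $s>s_r$, they are $z\le\ell_{r-1}(s)$ and $z/s\ge z_r/s_r$. For $s<s_1$, the only new comparison is $z\le\ell_1(s)$. □

**Proof of Proposition 4.** By Proposition 3 with $r=1$, a question with value $x_i$ at $s$ can have exactly the values $[\psi_\lambda(x_i),1)$ at $\sqrt\lambda s$. Over finite convex combinations with mean $x$, the infimum of the average of $\psi_\lambda(x_i)$ is $\check\psi_\lambda(x)$. Raising the second values continuously toward one fills the rest of the range.

The largest loss is $\max_x(x-\psi_\lambda(x))$, and a single question attains it. For $\lambda=2$ this is $\max_{z\ge0}[\Phi(-z)-\Phi(-\sqrt2z)]$. Differentiation gives $z^2=\ln2$. □

**Proof of Proposition 5.** Fix $r\ge2$. Take $m$ wrong categories of mass $c\vartheta$ each, where $m(r\vartheta)^r/r!=1$ and $c=1/(1+m\vartheta)$. Let $K=\lfloor t/c\rfloor$ and $m\to\infty$.

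The correct count converges to a Poisson variable $X$ of mean $t$. Conditional on that count, the classical occupancy limit applies (Kolchin et al., 1978). The number of wrong categories with $r$ votes converges to a Poisson variable of mean $\xi=(t/r)^r$. With probability tending to one, none has more than $r$ votes, while the number with $r-1$ votes diverges in probability. First-occurrence ties are uniform given the counts. Hence

$$J_K\to\Pr[X>r]+\Pr[X=r]\,\frac{1-e^{-\xi}}{\xi}.$$

Put $t=r+y$ with $y$ bounded, and let $r\to\infty$. Then $\xi\to e^y$, and $\frac d{dt}\Pr[X>r]=\Pr[X=r]\sim(2\pi r)^{-1/2}$. The limiting accuracy is therefore

$$p_r+\frac{y+f(y)+o(1)}{\sqrt{2\pi r}},\qquad f(y)=e^{-y}\big(1-\exp(-e^y)\big),$$

where $p_r\to1/2$ does not depend on $y$.

The function $f$ is bounded and nonconstant on $\mathbb R$, so $y+f(y)$ strictly violates concavity at some three fixed points. On this range, $\sqrt t$ is affine in $y$ up to a relative error $o(1)$, and $\Phi^{-1}$ is smooth with positive derivative near $1/2$. For large $r$ and then large $m$, the three values $\Phi^{-1}(J_K)$ thus violate concavity in $\sqrt K$ by at least a fixed multiple of $r^{-1/2}$. Any concave profile must miss one of the three accuracies by more than $c_0r^{-1/2}$, for an absolute $c_0>0$. □
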